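# Degenerate Saddle Points and the Best Large Deviations Speed of Gradient Stochastic Approximation with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the algorithm $X_{n+1}=X_n-a_n\nabla f(X_n)+a_n\xi_n$ in $R^d$, with standard Gaussian noise. The function $f$ is $C^\infty$, has a bounded Hessian, is dissipative at infinity, and either has finitely many local minima or is analytic. Nothing else is assumed about its critical points. Let the gains be of order $n^{-\rho}$ and constant on dyadic blocks, with $0<\rho<2/(d+3)$. We show that the probability that some iterate after the $n$th lies outside a given neighborhood of the local minima is at most $\exp(-n^{q-o(1)})$, where $q=\min\{\rho,\,1-\rho(d+3)/2\}$. This exponent is sharp over the class. Its largest value is $2/(d+5)$, and no nonrandom gains below a stability bound give a larger exponent for all $f$. For $2/(d+3)<\rho<1/2$ the algorithm can converge to a saddle point with positive probability. The underlying estimate is that a small constant gain $a$ brings the iterates near a local minimum within $a^{-(d+3)/2-o(1)}$ steps, with high probability. This exponent is also sharp.

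## 1. Introduction

We consider the stochastic approximation

$$X_{n+1}=X_n-a_n\nabla f(X_n)+a_n\xi_n,\qquad X_n\in R^d. \tag{1.1}$$

The gains $a_n>0$ are not random, and the $\xi_n$ are independent $N(0,I)$ vectors. The point $X_0$ is fixed, or is Gaussian and independent of the noise. A linear change of variables covers the drift $-R\nabla f$ with noise covariance $R>0$. Throughout we assume

**(A1.1)** $f$ is $C^\infty$, $\|D^2f\|\le L$ for some $L\ge1$, and $x\cdot\nabla f(x)\ge c|x|^2$ for some $c>0$ and all large $|x|$.

For a neighborhood $G$ of the local minima, the quantity of interest is

$$P_n(G)=P\{X_k\notin G\text{ for some }k\ge n\}.$$

Kushner [1] brought large deviations to bear on such probabilities. For $a_n=(n+1)^{-\rho}$, he found that an iterate near a stable point escapes, within a bounded interpolated time, with a probability whose logarithm is of order $-n^\rho$. No linearization is needed, so the stable point may be degenerate. By this criterion $\rho=1$ is the best choice.

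That estimate is conditional on arrival near the stable point. We ask which speed can be guaranteed without the conditioning, when the other critical points may also be degenerate.

Call a connected component of a set $\{f\le t\}$ a *floor* if $f\equiv t$ on it, and let $M$ be the union of the floors. Points of $M$ are critical. Every component of a sublevel set contains a floor, as one sees by minimizing $f$ over it. For the tail estimate we assume

**(A1.2)** There are finitely many floors.

If $F$ is a floor at level $t$, the components of $\{f\le t+\varepsilon\}$ that contain $F$ are compact neighborhoods decreasing to $F$. Minimizing $f$ over them shows two things. Under (A1.2), all points of $M$ are local minima. If $f$ has finitely many local minima, then these points are the floors. Condition (A1.2) also holds for analytic $f$, since each floor is then a component of the compact analytic set $\{\nabla f=0\}$.

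Our upper bound is for the staircase gains

$$a_n=a_0\,2^{-\rho j}\qquad\text{for }2^j\le n+1<2^{j+1}. \tag{1.2}$$

Under (A1.1) and (A1.2), for $0<\rho<2/(d+3)$ and every open $G\supset M$, it reads

$$P_n(G)\le\exp\big(-n^{q(\rho)-o(1)}\big),\qquad q(\rho)=\min\Big\{\rho,\ 1-\frac{d+3}{2}\rho\Big\}. \tag{1.3}$$

The exponent $q(\rho)$ cannot be increased, even for functions with only three critical points. The choice $\rho=2/(d+5)$, which requires no knowledge of $f$, gives

$$P_n(G)\le\exp\big(-n^{2/(d+5)-o(1)}\big). \tag{1.4}$$

No nonrandom gains below a stability bound improve the exponent in (1.4) for all $f$. This holds even if they are not monotone and are tuned to $f$ and to $n$.

The dimension enters for the following reason. Near a critical level, (1.1) resembles a random walk with steps of size $a$, confined to the set where $f$ exceeds that level by at most $O(a)$. This set can be a chamber of volume $a^{o(1)}$ whose only outlets are channels of length $a^{o(1)}$ and width about $\sqrt a$. Leaving it takes about $a^{-2}a^{-(d-1)/2}$ steps. The main work is to prove that no smooth function is worse.

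Section 2 reviews earlier results. Section 3 supplies the background, including a perturbation lemma for nearly reversible chains. The basic estimate, for constant gains, is in Section 4, and (1.3) is derived in Section 5. Section 6 shows that the exponents are sharp.

We write $t_n=\sum_{k<n}a_k$. The positive constants $c,C$ may change from line to line, and do not depend on $n$ or on the small gain $a$.

## 2. Earlier Results

The local theory of [1] was extended to more general noise by Dupuis and Kushner [2] and by Hult, Lindhe, Nyquist and Wu [3]. Thoppe and Borkar [4] give nonasymptotic bounds, conditional on entry into a domain of attraction.

The classical theorems on avoidance of unstable points [5], [6] use an eigenvalue with positive real part. So do the polynomial escape times in [7]. At degenerate points in one dimension, convergence can have positive probability if $\rho$ is sufficiently far above $1/2$; see Karatapanis [8].

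Azizian, Iutzeler, Malick and Mertikopoulos [9] allow degenerate critical sets. Their hitting time estimates for constant gains are accurate to factors $e^{\varepsilon/a}$, which conceal the powers of $a$ needed here. Armacki, Bajović, Jakovetić, Kar and Sayed [10] obtain the speed $n/\log n$ for the smallest gradient norm along the path, under bounded noise. That criterion does not distinguish saddle points from minima.

For the reversible Langevin diffusion, Holley, Kusuoka and Stroock [11] determine the spectral gap for any smooth potential, up to powers of the temperature that depend on the dimension. Step 4 of our Theorem 3 is a path argument of their kind. Zhang, Liang and Charikar [12] bound hitting times of a Langevin algorithm through a Cheeger constant, taking the step small enough to compare it with a reversible chain. In (1.1) the step and the temperature are both of order $a$, so the step cannot be reduced separately. Lemma 2 deals with this difficulty.

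The polynomials of Section 6 are of the type used by Maire [13] and by Journé and Trépreau [14] in the study of hypoelliptic systems. The narrow channel, and the resulting loss of a dimension-dependent power in weighted inequalities, come from that work. Replacing a smooth function by Taylor polynomials in order to use semialgebraic bounds is Yomdin's method [15].

## 3. Semialgebraic Sets and Nearly Reversible Chains

A family of semialgebraic sets has *bounded complexity* if the number and degrees of the polynomials describing its members are bounded. Projections and metric neighborhoods of such sets again have bounded complexity. Let $\Sigma$ be a set of bounded complexity in a fixed ball of $R^d$. We use two known facts. Their constants depend only on $d$, the ball and the complexity.

**(S1)** If $\Sigma$ is compact, it has at most $C$ components. Any two points of one component are joined within it by a path of length at most $C$ [15].

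**(S2)** Up to a null set, $\Sigma$ is a disjoint union of at most $C$ open subsets of bounded complexity, each of which has the form
$$\{(x',x_d):x'\in D,\ \alpha(x')<x_d<\beta(x')\}$$
in some orthonormal coordinates. Here $D$ is open, and $\alpha,\beta$ are $C^1$ semialgebraic functions with gradients bounded by $C$. This is Kurdyka's decomposition into L-regular cells, in the version with parameters [16].

**Lemma 1.** *Let $0<\nu<1/2$. Apart from a set of volume at most $C\nu\log^d(1/\nu)$, the set $\Sigma$ is a disjoint union of at most $C\log^d(1/\nu)$ open subsets $U$ with the following property. For every bounded $C^1$ function $\phi$ with $\int_U\phi=0$,*
$$\int_U\phi^2\le C\int_U|\nabla\phi|^2 .$$

**Proof.** The inequality holds on boxes with bounded sides. It therefore suffices to make each $U$ the image of such a box under a diffeomorphism $\Phi$ with $\|D\Phi\|,\|(D\Phi)^{-1}\|\le C$. We use induction on $d$, the case $d=1$ being clear.

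Take a cell from (S2) and discard the part where $\beta-\alpha\le\nu$. Divide the rest of $D$ into $O(\log(1/\nu))$ sets on which $2^{-i-1}<\beta-\alpha\le2^{-i}$. These have bounded complexity, so the induction hypothesis applies to each. Extend each resulting map $\Phi$ to
$$(w,s)\mapsto\big(\Phi(w),\ \alpha(\Phi(w))+2^is\,(\beta-\alpha)(\Phi(w))\big),\qquad 0<s<2^{-i}.$$
The derivative is bounded and block triangular, and its last diagonal entry lies in $(1/2,1]$. Q.E.D.

The next lemma controls the invariant measure of a nearly reversible chain. It needs no spectral gap, only a bound on the number of small eigenvalues. The test functions are built from level sets, in the spirit of the improved Cheeger inequality of [17].

Let $\Omega\subset R^d$. Suppose that its volume, and the values of two functions $m(x)$ and $J(x,y)$, lie in $[\omega,1/\omega]$. Suppose also that
$$\int_\Omega J(x,y)\,dy\le m(x),\qquad J(y,x)\le e^\delta J(x,y).$$
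Let $\hat P$ be the chain on $\Omega$ that moves from $x$ to $dy$ with probability $J(x,y)dy/m(x)$, and otherwise stays at $x$. Put
$$\mathcal E(\phi)=\iint(\phi(x)-\phi(y))^2J(x,y)\,dx\,dy,\qquad\|\phi\|^2=\int\phi^2m\,dx .$$

**Lemma 2.** *There is an absolute constant $c_0>0$ with the following property. Suppose that $\mathcal E(\phi)\ge\lambda\|\phi\|^2$ on a subspace of $L^2(m\,dx)$ of codimension at most $N$, where $0<\lambda\le1$. If $\omega\le c_0$ and*
$$(N+1)\,\delta\,\lambda^{-1/2}\log(1/\omega)\le c_0,$$
*then $\hat P$ has an invariant measure $u\,m\,dx$ with $1\le u\le2$.*

**Proof.** By Doeblin's theorem there is a positive solution of
$$u(x)\int J(x,y)\,dy=\int u(y)J(y,x)\,dy. \tag{3.1}$$
The equation gives $\sup u\le\omega^{-4}\inf u$. Let $v=\log u$ and $h=C_1\delta\lambda^{-1/2}$, with $C_1\ge2$ a large absolute constant. For small $c_0$ we have $h\le1$. For integers $i$ define
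$$g_i=\min\{h,(v-ih)_+\},\qquad\mu_i=\int_{\{ih\le v<(i+1)h\}}m\,dx .$$
Write $D=v(x)-v(y)$. Multiplying (3.1) by $g_i$ and integrating gives
$$\iint_{D>0}(g_i(x)-g_i(y))\,[u(x)J(x,y)-u(y)J(y,x)]\,dx\,dy=0 .$$
The bracket is at least $u(x)J(x,y)(1-e^{\delta-D})$. Only pairs with $v(x)>ih$ and $v(y)<(i+1)h$ contribute, and $0\le g_i(x)-g_i(y)\le\min(D,1)$.

If $D\ge2\delta$, the integrand is at least $c\,e^{ih}(g_i(x)-g_i(y))^2J(x,y)$. Contributing pairs with $D<2\delta$ have $v(x)<(i+2)h$. Their total contribution is thus at least $-C\delta^2e^{ih}(\mu_i+\mu_{i+1})$, and they add at most $C\delta^2(\mu_i+\mu_{i+1})$ to $\mathcal E(g_i)$. Hence
$$\mathcal E(g_i)\le C\delta^2(\mu_i+\mu_{i+1}). \tag{3.2}$$

Call $i$ a *peak* if $\mu_i>0$ and $\mu_{i'}\le2\mu_i$ whenever $|i'-i|\le2$. The function $\phi_i=(g_{i-1}-g_{i+1})/h$ has $\|\phi_i\|^2\ge\mu_i$. At a peak, (3.2) gives $\mathcal E(\phi_i)\le C(\delta/h)^2\|\phi_i\|^2$, which is at most $(\lambda/4)\|\phi_i\|^2$ if $C_1$ is large.

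For indices in one residue class modulo 3, the $\phi_i$ are nonzero on disjoint sets. So they are orthogonal, and $\mathcal E(\sum b_i\phi_i)\le2\sum b_i^2\mathcal E(\phi_i)$. If a class had $N+1$ peaks, the span of their $\phi_i$ would meet the given subspace nontrivially, which is impossible. There are therefore at most $3N$ peaks.

Call $i$ *central* if both $\{v<ih\}$ and $\{v\ge(i+1)h\}$ have volume at least $\omega^8$. Then $\mathcal E(g_i)\ge h^2\omega^{17}$, so $\mu_i+\mu_{i+1}\ge c\,\omega^{17}$ by (3.2). From an index of positive mass that is not a peak, one can move at most two places and double the mass. The total mass is at most $\omega^{-2}$. Thus each central index is within $C\log(1/\omega)$ of a peak.

The central indices are consecutive. It follows that, outside a set of volume $2\omega^8$, the values of $v$ lie in an interval of length $C(N+1)h\log(1/\omega)\le Cc_0$.

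Finally, by (3.1), each $u(x)$ is within a factor $e^\delta$ of an average of $u$ against a probability density bounded by $\omega^{-3}$. The exceptional set has weight at most $2\omega^5$ in this average and contributes at most $2\omega\inf u$. So $\sup u\le2\inf u$ for small $c_0$. Q.E.D.

## 4. The Basic Estimate for a Constant Gain

**Theorem 3.** *Assume (A1.1), and let $a_n\equiv a$. For $r>0$ let $B=\{x:\operatorname{dist}(x,M)<r\}$, and let $\tau_B$ be the first $k$ with $X_k\in B$. For every compact $K$ and every $\eta>0$,*
$$\lim_{a\to0}\ \sup_{x\in K}P_x\{\tau_B>a^{-(d+3)/2-\eta}\}=0 .$$

**Proof.** We take $\eta<1/4$ and prove the assertion with $3\eta$ in place of $\eta$. Let $a$ be small, and set
$$T=\lfloor a^{-(d+3)/2-3\eta}\rfloor,\qquad\Lambda=\log(1/a),\qquad\Delta=a\Lambda^2 .$$
Below, $t$ is any value of $f$ not exceeding $\max_Kf+1$. All bounds are uniform in $t$.

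*Step 1. Polynomial approximation.* Fix a cube containing $\{f\le\max_Kf+2\}$. Using Taylor polynomials of a large fixed degree, we divide it into at most $a^{-\eta/2}$ equal closed cubes $Q_i$ and obtain polynomials $f_i$ with $|f-f_i|\le a$ on $Q_i$.

The sets $Q_i\cap\{f_i\le t+a\}$ cover $\{f\le t\}$ and lie in $\{f\le t+2a\}$. Each component of $\{f\le t\}$ contains a floor. Chaining the paths given by (S1), with no component used twice, yields

**(4.1)** Every $z$ with $f(z)=t$ is joined to a point of $M$ by a path in $\{f\le t+2a\}$ of length at most $a^{-\eta}$.

*Step 2. An auxiliary chain near the level $t$.* For integers $|j|\le\Lambda^2$, let $\Sigma_{ij}$ be the open $a$-neighborhood of $Q_i\cap\{|f_i-t-ja|\le a\}$. Let $\Omega$ be the union of these sets. They overlap at most $C$ times, $|f-t-ja|\le Ca$ on $\Sigma_{ij}$, and $\Omega\supset\{|f-t|\le\Delta-2a\}$.

Let $p_a(x,y)$ be the transition density of (1.1). Call a step *short* if its length is at most $a\Lambda$. On $\Omega$ define
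$$m(x)=\exp\Big(-\frac{2(f(x)-t)}a+\frac{|\nabla f(x)|^2}2\Big),\qquad J(x,y)=m(x)p_a(x,y)1_{\{|x-y|\le a\Lambda\}}+\omega,$$
with $\omega=e^{-\Lambda^3}$. We have $|\log m|\le3\Lambda^2$, and a step fails to be short with probability at least $e^{-\Lambda^2}$. Hence $\int J(x,y)dy\le m(x)$, and the size conditions preceding Lemma 2 hold.

Direct calculation gives
$$\log\frac{m(x)p_a(x,y)}{m(y)p_a(y,x)}=\frac2a\Big[f(y)-f(x)-\tfrac12(y-x)\cdot(\nabla f(x)+\nabla f(y))\Big].$$
The bracket is the error of the trapezoidal rule, which is $O(|x-y|^3)$. So we may take $\delta=Ca^2\Lambda^3$.

We now check the spectral hypothesis. Let $\chi\ge0$ be smooth, equal to 1 on $\{|x|\le2\}$ and to 0 outside $\{|x|\le3\}$. For $x\in\Omega$ put
$$\tilde\phi(x)=\int_\Omega\chi\Big(\frac{x-y}a\Big)\phi(y)\,dy\Big/\int_\Omega\chi\Big(\frac{x-y}a\Big)dy .$$
Since $\Omega$ is a union of balls of radius $a$, the denominator is at least $ca^d$. For $|x-y|\le3a$, we have $p_a(x,y)\ge ca^{-d}$ and $m(x)\le Cm(y)$. The Cauchy–Schwarz inequality then gives
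$$\|\phi-\tilde\phi\|^2+a^2\|\nabla\tilde\phi\|^2\le C\mathcal E(\phi),\qquad\tilde\phi(x)^2m(x)\le Ca^{-d}\|\phi\|^2. \tag{4.2}$$

Apply Lemma 1 to each $\Sigma_{ij}$, with $\nu=a^{d+2}$. This produces at most $a^{-\eta}$ sets $U$ in all, and leaves uncovered a volume at most $a^{d+1}$. On each $U$, the weight $m$ varies by a bounded factor. If $\int_U\tilde\phi=0$ for every $U$, then (4.2) yields
$$\|\phi\|^2\le Ca^{-2}\mathcal E(\phi)+Ca\|\phi\|^2 .$$
Thus we may take $N\le a^{-\eta}$ and $\lambda=ca^2$. Since $a^{1-\eta}\Lambda^6\to0$, Lemma 2 applies:

**(4.3)** The chain $\hat P$ has an invariant measure $\pi=u\,m\,dx$ with $1\le u\le2$.

Any set of paths that stay in $\Omega$ and take only short steps is at least as probable under $\hat P$ as under (1.1).

*Step 3. The iterates hardly climb.* Let $\mathcal A$ be the event that the first $T$ steps are short and
$$f(X_k)\le f(X_i)+\Delta/4\qquad\text{for all }i<k\le T. \tag{4.4}$$
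We claim that $P_x(\mathcal A)\ge1-e^{-c\Lambda^2}$ for $x\in K$.

Until the first failure the path remains in a fixed compact set. There a step fails to be short with probability at most $e^{-c\Lambda^2}$.

Suppose instead that (4.4) first fails at $k$, after short steps only. Choose $i<k$ to minimize $f(X_i)$, and put $t=f(X_i)$. Then $X_i,\dots,X_k$ lie in the corresponding $\Omega$. Given $X_i$, the density after one short step is at most $e^{C\Lambda}m$. By (4.3), the density under $\hat P$ is at most $2e^{C\Lambda}m$ at all later times. But $m\le Ce^{-\Lambda^2/2}$ on $\{f>t+\Delta/4\}$. Summing over $i$ and $k$ proves the claim.

*Step 4. Visits to a ball where $f$ is flat.* Call $z$ *flat* if $|\nabla f(z)|^2\le2Lda$. Let $z$ be flat, let $t=f(z)$, and let $S$ be the ball of radius $\sqrt a$ about $z$. On $S$ we have $|f-t|\le Ca$, so $c\le m\le C$. Put
$$A=\Omega\cap\big(B\cup\{f\le t-\Delta/2\}\big).$$
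We first show that
$$\int_S\phi^2dx\le H\,\mathcal E(\phi)\quad\text{if }\phi=0\text{ on }A,\qquad H=Ca^{-3/2-\eta}. \tag{4.5}$$

Take the path from (4.1), and move each of its points $x$ to $x'=x-\nabla f(x)/(2L)$. The length grows by a factor of at most $3/2$. The starting point moves by $O(\sqrt a)$, and the endpoint in $M$ is fixed. For $|w|=O(\sqrt a)$,
$$f(x'+w)\le f(x)-\tfrac3{8L}|\nabla f(x)|^2+\tfrac32|\nabla f(x)||w|+\tfrac L2|w|^2\le t+Ca. \tag{4.6}$$

Follow the new path to within $O(\sqrt a)$ by a nearest neighbor path from $z$ in the lattice $z+\sqrt a\,Z^d$. Erase the loops and subdivide the edges. We obtain points $z=z_0,\dots,z_I$ with $|z_{i+1}-z_i|\le a$ and $I\le Ca^{-1-\eta}$. The balls of radius $\sqrt a$ about them overlap at most $Ca^{-1/2}$ times, and the last ball lies in $B$.

Extend $\phi$ by zero to $\{f\le t-\Delta/2\}$. For $x$ in the union of the balls, put
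$$e(x)=a^{-d}\int_{|y-x|\le a}(\phi(x)-\phi(y))^2dy .$$
A pair that contributes to this integral has both points in $\Omega$, and $J(x,y)\ge ca^{-d}$ by (4.6). So $\int e\le C\mathcal E(\phi)$. Averaging over intermediate points shows that $(\phi(x)-\phi(y))^2\le C(e(x)+e(y))$ when $|x-y|\le a$. Since $\phi(z_I+w)=0$ for $|w|\le\sqrt a$, it follows that
$$\phi(z+w)^2\le CI\sum_ie(z_i+w).$$
Integration in $w$ gives (4.5).

In particular $A$ has positive volume, so the Green operator $\mathcal G$ of $\hat P$ killed on $A$ is bounded. Let $g$ be supported in $S$, and put $\phi=\mathcal Gg$. Invariance of $\pi$ gives
$$\tfrac12\mathcal E(\phi)\le\int\phi\,(\phi-\hat P\phi)\,d\pi=\int_S\phi g\,d\pi .$$
With (4.5), this shows that $1_S\mathcal G1_S$ has norm at most $CH$ on $L^2(S,dx)$.

Let $N_S$ count the visits of the auxiliary chain to $S$ before it hits $A$. Ordering the times of $b$ visits gives $\hat E_yN_S^b\le b!\,(\mathcal G1_S)^b1(y)$. For every fixed integer $b$, therefore,
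$$\int_S\hat P_y\{N_S\ge a^{-3/2-2\eta}\}\,dy\le C_b\,a^{b\eta}. \tag{4.7}$$

Return to (1.1). On $\mathcal A\cap\{\tau_B>T\}$, the path between two visits to $S$ in $[1,T]$ has $|f-t|\le\Delta/4+Ca$. It therefore stays in $\Omega\setminus A$. The position of the first such visit has density at most $Ta^{-d}$. Taking $b$ large in (4.7), we see that the event
$$\mathcal A\cap\{\tau_B>T\}\cap\{S\text{ is visited at least }a^{-3/2-2\eta}\text{ times in }[1,T]\}$$
has probability smaller than any power of $a$.

*Step 5. Conclusion.* The flat points in $\{f\le\max_Kf+1\}$ are covered by $Ca^{-d/2}$ such balls $S$. Put $T'=\lceil a^{\eta/2}T\rceil$. Let $\sigma$ be the first $k$ for which $T'$ of the points $X_0,\dots,X_{k-1}$ are flat, or $T$ if that is smaller. By Steps 3 and 4,
$$P_x\{\sigma<T,\ \tau_B>T\}\to0 .$$
On the other hand, Taylor's formula gives
$$E[f(X_{k+1})-f(X_k)\mid X_k]\le-\tfrac a2|\nabla f(X_k)|^2+\tfrac{Ld}2a^2\le\tfrac{Ld}2a^2\big(2\cdot1_{\{X_k\text{ flat}\}}-1\big).$$
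Summing up to $\sigma$ yields $E_x\sigma\le Ca^{-2}+2T'=o(T)$. Hence $P_x\{\sigma=T\}\to0$. Both limits are uniform on $K$. Q.E.D.

## 5. The Tail Probability

**Theorem 4.** *Assume (A1.1) and (A1.2), and use the gains (1.2) with $0<\rho<2/(d+3)$. For each open $G\supset M$ there is a $c>0$ such that, for every $\eta>0$ and all large $n$,*
$$P_n(G)\le\exp(-cn^\rho)+\exp\big(-n^{1-\rho(d+3)/2-\eta}\big).$$
*In particular (1.3) and (1.4) hold, and $\operatorname{dist}(X_n,M)\to0$ with probability one.*

**Proof.** *The iterates stay bounded.* Write $\langle x\rangle=(1+|x|^2)^{1/2}$. For large $k$, (A1.1) and Gaussian concentration give, for $\theta>0$,
$$\log E[e^{\theta\langle X_{k+1}\rangle}\mid X_k]\le\theta(1-ca_k)\langle X_k\rangle+C\theta a_k+\theta^2a_k^2/2 .$$
Take $\theta=(k+1)^\rho$. The right side is then at most $(k^\rho-c)\langle X_k\rangle+C$. So the finite numbers $\psi_k=E\exp(k^\rho\langle X_k\rangle)$ satisfy $\psi_{k+1}\le\psi_k/2+Ce^{Rk^\rho}$ for some $R$. It follows that $\psi_k\le Ce^{Rk^\rho}$. With $K=\{\langle x\rangle\le R+1\}$,
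$$P\{X_k\notin K\}\le Ce^{-k^\rho}. \tag{5.1}$$

*An iterate near a floor stays in $G$.* Fix a floor $F$. By Sard's theorem, there is an interval $[s,s+2\beta]$ of regular values just above its level such that the component $W\supset F$ of $\{f\le s+2\beta\}$ lies in $G$. Taylor's formula and a Gaussian integral give, for large $k$,
$$\log E\big[e^{(f(X_{k+1})-f(X_k))/a_k}\mid X_k\big]\le-\tfrac14|\nabla f(X_k)|^2+Ca_k .$$
Fix a large $i$. Since $a_k\le a_i$ for $k\ge i$, Jensen's inequality shows that $e^{f(X_k)/a_i}$ is a supermartingale while $s<f(X_k)\le s+\beta$. Thus an excursion that leaves $\{f\le s\}$ at step $i$ exceeds $s+\beta$ with probability at most $Ce^{-\beta/a_i}$.

To leave $W$ directly from $W\cap\{f\le s+\beta\}$ requires a step of length at least $c$. At time $k$ this has probability at most $Ce^{-c/a_k^2}$.

By (A1.2), we can choose $r$ so that the $r$-neighborhood of each floor lies in its set $W\cap\{f<s\}$. Let $B$ be as in Theorem 3. Summing over $i$ and $k$, we find that the probability of visiting $B$ after time $n/2$ and later leaving $G$ is at most $e^{-cn^\rho}$.

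*The iterates reach $B$.* The interval $[n/2,n]$ contains at least $n/5$ consecutive steps with one gain $a$, of order $n^{-\rho}$. Divide them into blocks of length $\lceil a^{-(d+3)/2-\eta}\rceil$. By Theorem 3, a block that starts in $K$ misses $B$ with probability at most $1/2$. For small $\eta$ the number of blocks is at least $cn^{1-\rho(d+3)/2-\rho\eta}$. The Markov property, (5.1) and the preceding paragraph complete the proof. Q.E.D.

## 6. Sharpness of the Exponents

Write points as $(x,y)\in R\times R^{d-1}$, with $y$ absent if $d=1$. Let $l$ be a large even integer and let $p=l^3$. We use a function $f^{(l)}$ with
$$f^{(l)}(x,y)=x^{2l}|y|^2+|y|^{2p}-x^{2p}\qquad\text{for }|x|,|y|\le1. \tag{6.1}$$
Extend it smoothly in the form $A_1(x)A_2(|y|)+A_3(|y|)+A_4(x)$, as follows. For $x\ne0$, $A_1$ is positive; $A_2$ is nondecreasing; and both are constant for large arguments. On $(0,\infty)$, $A_3'>0$. The only nonzero critical points of $A_4$ are nondegenerate minima at $\pm2$. Both $A_3$ and $A_4$ are quadratic for large arguments.

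Then (A1.1) and (A1.2) hold. The critical points are the two nondegenerate minima $(\pm2,0)$ and a saddle at the origin. In this section $G$ is the union of the open unit balls about the minima.

Fix $\bar a\le1/(3L)$ so small that $E[|X_{k+1}|^2\mid X_k]\le(1-ca_k)|X_k|^2+Ca_k$ whenever $a_k\le\bar a$. This is the stability bound mentioned in Section 1. It makes $E|X_k|^2$ bounded, uniformly over all such gains. Put
$$v_{ik}=\sum_{h=i}^{k-1}a_h^2 .$$

**Lemma 5.** *If $i<k$, $t_k-t_i\le1/(3L)$ and $E|X_k|^2\le C$, then for $0<r\le1$,*
$$P\{|X_k|\le r\}\ge c\,r^d\exp(-C/v_{ik}).$$

**Proof.** Let $Z=\sum_{h=i}^{k-1}a_h\xi_h$, which is $N(0,v_{ik}I)$. It is independent of $X_i$ and of the vectors $\xi_h-a_hZ/v_{ik}$. With those fixed, $X_k=Z+\Psi(Z)$, where $\Psi$ has Lipschitz constant at most $e^{1/3}/3<1/2$ by Gronwall's inequality.

There is thus a unique $Z^*$ with $Z^*+\Psi(Z^*)=0$. It is independent of $Z$, and
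$$\tfrac12|Z-Z^*|\le|X_k|\le\tfrac32|Z-Z^*| .$$
The first inequality shows that $|Z^*|\le C$ with probability at least $1/2$. Now integrate the density of $Z$ over the ball of radius $2r/3$ about $Z^*$. Q.E.D.

The next lemma bounds the cost of remaining near the saddle. The gradient flow of $x^{2l}|y|^2$ conserves $x^2-l|y|^2$, a conservation law of the kind known for homogeneous models [18]. The noise drives this quantity downward, away from the outlets along the $x$-axis.

**Lemma 6.** *Let $0<\rho<1$, let $l$ be large in terms of $\rho$ and $d$, and let $C_0>0$. There are $j_0$ and $C$ such that the following holds for $j_0\le j\le n\le\infty$. Suppose that $a_k\le1$ and that, for indices from $j$ to $n$,*
$$v_{ik}\le C_0k^{-\rho}(1+t_k-t_i)\qquad(i<k). \tag{6.2}$$
*Let the numbers $r_k$ satisfy*
$$k^{-1/l^2}\le r_k\le k^{-1/p},\qquad r_{k+1}\le r_k\le(1+a_k^2)r_{k+1}. \tag{6.3}$$
*Then, from any starting point with $|X_j|\le1/j$, the iterates $X_k=(x_k,y_k)$ for $f^{(l)}$ satisfy*
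$$P\Big\{|x_k|\le3r_k,\ |y_k|\le\frac1{\log k}\text{ for }j\le k\le n\Big\}\ge\exp\Big(-C-C\sum_{j\le k<n}a_k^2\,k^{-\rho(d-1)/2+2d/l}\Big).$$

**Proof.** The constants will not depend on $n$, so we may take $n$ finite. Put $w_k=k^{-\rho/(2l+4)}$. By (6.2), $a_k^2\le2C_0k^{-\rho}$. Hence $a_k=o(w_k)$, and also $w_k=o(r_k)$.

*A change of measure.* Under a new law $Q$, let $\xi_k=\zeta_k+u_k$, where the $\zeta_k$ are independent $N(0,I)$ vectors and $u_k$ is predictable. Let $\sigma$ be the first $k$ such that
$$\Big|\sum_{h=i}^{k-1}a_h\zeta_h\Big|>\sqrt{v_{ik}}\,\log k\quad\text{for some }j\le i<k .$$
For large $j_0$, a union bound gives $Q\{\sigma>n\}\ge1/2$. Set $u_k=0$ for $k\ge\sigma$. For $k<\sigma$, write $\zeta_k=(\zeta_k',\zeta_k'')$ and choose $u_k$ so that
$$x_{k+1}=(1-a_k\alpha_k)x_k+a_k\zeta_k',\qquad\alpha_k=2l\,x_k^{2l-2}|y_k|^2+a_kr_k^{-3}1_{\{|x_k|>r_k\}},$$
$$y_{k+1}=(1-a_k\beta_k)y_k+a_k\zeta_k'',\qquad\beta_k=2x_k^{2l}+2p|y_k|^{2p-2}1_{\{|y_k|>4r_k\}} .$$

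*Bounds on the path.* We show by induction that, for $k<\sigma$,

(i) $|x_k|\le3r_k$;

(ii) $|y_k|\le1/\log k$;

(iii) if $|x_k|\ge w_k$, then $|y_k|\le2w_k^{3/2}$.

By the induction hypothesis, the earlier factors $1-a_h\alpha_h$ and $1-a_h\beta_h$ lie in $[0,1]$. Summation by parts gives, for all $j\le i\le k$,
$$|x_k|\le|x_i|\exp\Big(-\sum_{h=i}^{k-1}a_h\alpha_h\Big)+\sqrt{v_{ik}}\,\log k, \tag{6.4}$$
and the same for $y$ with $\beta_h$.

For (i), take the last $i$ with $v_{ik}\ge r_k^{5/2}$, or $i=j$ if there is none. As $v_{ik}$ is small, (6.3) gives $r_h\le2r_k$ on $[i,k]$. Also $a_i^2\le Cr_i^{\rho l^2}$, so $v_{ik}\le2r_k^{5/2}$, and the last term of (6.4) is at most $r_k/2$. If $i=j$, then (i) follows at once. Otherwise, suppose that $|x_k|>3r_k$. Applying (6.4) from each $h\in[i,k]$ gives $|x_h|>r_h$. Then $\sum a_h\alpha_h\ge r_k^{-1/2}/8$, and (6.4) gives a contradiction.

For (ii) and (iii), take the last $i$ with $t_k-t_i\ge w_k^{-2l-1/2}$, or $i=j$ if there is none. By (6.2), $v_{ik}\le Cw_k^{7/2}$. So the last term of (6.4) is at most $w_k^{3/2}$, and again $r_h\le2r_k$ on $[i,k]$. If $i=j$, then (6.3) gives $k\le2^pj^l$. Hence $1/j\le w_k^{3/2}$, and both claims follow.

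Let $i>j$. If $|x_k|\ge w_k$, then $|x_h|\ge w_k/2$ on $[i,k]$. If $|y_k|>1/\log k$, then $|y_h|\ge1/(2\log k)>4r_h$ there. In either case $\sum a_h\beta_h\ge cw_k^{-1/2}$, so $|y_k|\le2w_k^{3/2}$. This proves (iii), and proves (ii) by contradiction.

The event in the lemma thus has $Q$-probability at least $1/2$. By the entropy inequality, its $P$-probability is at least $\frac14\exp(-E_Q\sum|u_k|^2)$. By (i) and (6.3),
$$|u_k|^2\le Cr_k^{4p-2}+Ca_k^2r_k^{-4}1_{\{|x_k|>r_k\}},\qquad r_k^{4p-2}\le k^{-3}. \tag{6.5}$$
For $d=1$ this finishes the proof, since $r_k^{-4}\le k^{2/l}$.

*The time spent in the outlets.* Let $d\ge2$. Put $s=l(d-1)/2$, $z=x^2-l|y|^2$ and $V=z_+^s$. For large $l$ the function $V$ is $C^3$. It is homogeneous and vanishes for $l|y|^2\ge x^2$, so $\|D^bV\|\le C|x|^{2s-b}$ for $b\le3$. Its Laplacian satisfies
$$\tfrac12\operatorname{tr}D^2V=s\,z_+^{s-2}\big[(1-2s)z+2(s-1)(x^2+l^2|y|^2)\big].$$
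As $|y|/|x|\to0$, this is $-(s+o(1))x^{2s-2}$.

Fix $k<\sigma$ and drop the index. Let $\bar X=((1-a\alpha)x,(1-a\beta)y)$. If $|y|>4r$, then $V(\bar X)=0$ by (i). Otherwise put $\alpha^0=2lx^{2l-2}|y|^2\le\alpha$. Since $\alpha^0x^2=l\beta|y|^2$, we get $z(\bar X)\le z(X)+(a\alpha^0x)^2$. In both cases
$$V(\bar X)\le V(X)+o(1)\,a^2x^{2s-2}.$$
Adding the noise changes the mean of $V$ by $\frac12a^2\operatorname{tr}D^2V(\bar X)+O(a^3(|x|+a)^{2s-3})$. When $|x_k|\ge w_k$ we use (iii), and otherwise the bounds on the derivatives. The result is
$$E_Q[V(X_{k+1})\mid\mathcal F_k]\le V(X_k)-a_k^2x_k^{2s-2}+Ca_k^2w_k^{2s-2}, \tag{6.6}$$
where $\mathcal F_k$ denotes the past.

Let $g_k=r_k^{-2s-2}$. Then $g_k\le g_{k+1}\le(1+Ca_k^2)g_k$. Since $V(X_k)\le9r_k^2x_k^{2s-2}$, the growth of $g_k$ uses up at most half of the negative term in (6.6). Also $g_jV(X_j)\le1$. Multiplying (6.6) by $g_{k+1}$ and summing gives
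$$E_Q\sum_{k<\min(\sigma,n)}a_k^2g_kx_k^{2s-2}\le2+C\sum_{k<n}a_k^2g_kw_k^{2s-2}.$$
Finally,
$$r_k^{-4}1_{\{|x_k|>r_k\}}\le g_kx_k^{2s-2},\qquad g_kw_k^{2s-2}\le k^{-\rho(d-1)/2+2d/l}.$$
Inserting these in (6.5) proves the lemma. Q.E.D.

**Theorem 7.** *Let $\eta>0$. In each part below $f=f^{(l)}$, with $l$ sufficiently large in terms of $d$, $\eta$ and, in part (a), $\rho$.*

*(a) Let $0<\rho<1/2$ and $c\le a_n(n+1)^\rho\le C$. For all large $n$,*
$$P\{X_n\notin G\}\ge\exp\big(-n^{\max(q(\rho),0)+\eta}\big).$$
*If also $\rho>2/(d+3)$, then $X_n$ converges to the saddle with positive probability.*

*(b) Let $X_0$ be $N(0,I)$. For all large $n$,*
$$\inf_{0<a_0,\dots,a_{n-1}\le\bar a}P\{X_n\notin G\}\ge\exp\big(-n^{2/(d+5)+\eta}\big).$$

*(c) For a constant gain $a$ and $X_0=0$, the first entrance time $\tau_G$ satisfies*
$$\liminf_{a\to0}P\{\tau_G>a^{-(d+3)/2+\eta}\}>0 .$$

**Proof.** (a) Condition (6.2) is immediate for $i\ge k/2$. For $i<k/2$ it follows from $v_{ik}\le Ck^{1-2\rho}$ and $t_k-t_i\ge ck^{1-\rho}$. Lemma 5 gives, for large $j$,
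$$P\{|X_j|\le1/j\}\ge\exp(-Cj^\rho). \tag{6.7}$$
Taking $j=n$ yields the lower bound $\exp(-Cn^\rho)$.

Alternatively, take $j=\lceil n^{1/l}\rceil$ and apply Lemma 6 with $r_k\equiv n^{-1/p}$. This yields
$$-\log P\{X_n\notin G\}\le Cn^{1/l}+C\sum_{1\le k<n}k^{-\rho(d+3)/2+2d/l}.$$
The better of the two bounds proves the first assertion.

If $\rho>2/(d+3)$, the series converges for large $l$. Fix a large $j$, and apply Lemma 6 with $n=\infty$ and $r_k=k^{-1/p}$. Condition (6.3) holds because $a_k^2\ge1/k$ for large $k$. Together with (6.7), this gives $P\{X_k\to0\}>0$.

(b) Put $\rho=2/(d+5)$. Call $[i,k)$ a *window* if $t_k-t_i\le1/(3L)$. Let $j$ be the largest $k\le n$ that ends a window with $v_{ik}\ge n^{-\rho}$, and let $j=0$ if there is none. By Lemma 5, or by the law of $X_0$,
$$P\{|X_j|\le1/n\}\ge\exp(-Cn^\rho).$$
Any later interval $[i,k)$ splits into at most $C(1+t_k-t_i)$ windows. So $v_{ik}\le Cn^{-\rho}(1+t_k-t_i)$. Since $(t_n-t_j)^2\le nv_{jn}$, it also follows that $v_{jn}\le Cn^{1-2\rho}$.

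Renumber the times $j,\dots,n$ as $n,\dots,2n-j$, and apply Lemma 6 with $r_k\equiv(2n)^{-1/p}$. Uniformly in the gains,
$$-\log P\{X_n\notin G\}\le Cn^\rho+Cn^{1-2\rho-\rho(d-1)/2+2d/l}\le Cn^{\rho+2d/l}.$$

(c) Put $\rho=2/(d+3)$ and number the steps from $j=\lceil a^{-(d+3)/2}\rceil$. Apply Lemma 6 to the next $\lfloor a^{-(d+3)/2+\eta}\rfloor$ steps, with $r_k\equiv(2j)^{-1/p}$. The sum in the lemma is at most $Ca^\eta j^{2d/l}$, which tends to zero for large $l$. Q.E.D.

For the gains (1.2), the local speed $n^\rho$ of [1] is thus valid without conditioning, for every $f$ satisfying (A1.1) and (A1.2), when $\rho<2/(d+5)$. It fails for some such $f$ when $2/(d+5)<\rho<1/2$.

The results determine exponents only up to an arbitrarily small loss, and the example depends on that loss. The upper bound relies on the Gaussian noise and the gradient drift in Step 2, and on the gains being constant over long blocks. We have not proved it for other noise laws or for the smoothly decreasing gains $(n+1)^{-\rho}$.
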